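\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=2.8cm,bottom=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\underline{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}

\title{Minimum Entropy Couplings of Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum entropy of a coupling of $P^n$ and $Q^m$ is determined up to an additive error that vanishes as $n,m\to\infty$, for all nondegenerate finite distributions $P$ and $Q$ that are not both uniform. The answer is a Gaussian integral. It depends only on the first three cumulants of the two information contents and on the lattices, if any, that support them. It is explicit unless the lattices differ, in which case it involves a single-letter variational problem. In particular, the entropy distance between $P^n$ and $Q^n$ tends to zero exactly when these cumulants and lattices agree. If the cumulants first differ at order $k\ge3$, the distance is asymptotic to an explicit multiple of $n^{(3-k)/2}$, provided that the sources have a common lattice or that both satisfy a Diophantine condition valid for almost every distribution on three or more letters. The proofs rest on an approximate duality of Kantorovich--Rubinstein type for the entropy distance.
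\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $H_{\min}(P,Q)$ be the smallest entropy of a joint distribution with marginals $P$ and $Q$. Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} and Vidyasagar \cite{vid} showed that finding a minimizer is NP-hard, and that
\[
 \D(P,Q)=\min\{H(X|Y)+H(Y|X)\}=2H_{\min}(P,Q)-H(P)-H(Q)
\]
is a metric on distributions taken up to permutation. Minimum entropy couplings have since been used in causal inference \cite{koc} and steganography \cite{steg}. There are simple bounds that locate $H_{\min}$ within an additive constant \cite{cgv,li,ckq,sy}, and there are approximation schemes for explicitly listed marginals \cite{compton,wang}. We ask for the value of $H_{\min}$ on memoryless sources.

When $H(P)>H(Q)$, Yu and Tan \cite{yt} showed that $H_{\min}(P^n,Q^n)-nH(P)$ tends to zero. They left the case of equal entropies open. In that case $\D(P^n,Q^n)=o(n)$ \cite{mp}, and the constant-gap bounds combined with the normal approximation yield a term of order $\sqrt n$ with an error $O(1)$. This does not decide whether two different sources can become indistinguishable in the entropy metric. We determine the distance up to $o(1)$, which settles that question, and then study the rate of convergence.

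Section \ref{prelim} fixes notation and recalls the lower bound given by the information spectrum.

In Section \ref{duality} we express $\D(P,Q)$ as a supremum over a class of test functions. The error is $O(\tau^{1/3}\log^2N)$, where $\tau$ is the largest mass and $N$ is the total number of letters. For memoryless sources of comparable lengths it is exponentially small.

Section \ref{memoryless} contains the main result, a formula for $\D(P^n,Q^m)$ up to $o(1)$ whenever $P$ and $Q$ are nondegenerate and not both uniform. Suppose, for example, that $-\log P(X)$ and $-\log Q(Y)$ are nonlattice, with the same mean and the same variance $\sigma^2$. Then
\[
 \lim_{n\to\infty}\D(P^n,Q^n)=\frac{2\,|\kappa_3(P)-\kappa_3(Q)|}{3\sqrt{2\pi e}\,\sigma^2},
\]
where $\kappa_3$ denotes their third cumulant. The formula identifies all pairs of nonuniform sources whose long blocks can be arbitrarily close. For nonlattice sources we extend it to any fixed number of marginals.

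In Section \ref{rates} we find the exact rate of decay, under a common-lattice or Diophantine hypothesis. We also prove, with no such hypothesis, that two sources on at most $d$ letters are either permutations of each other or at distance at least of order $n^{(4-d)/2}$. This order is attained.

\section{Preliminaries}\label{prelim}

Distributions have finitely many masses, all positive, and $|P|$ is their number. A \emph{source} is a distribution with $|P|\ge2$. Logarithms are natural. We write
\[
 \eta(x)=-x\log x,\qquad h(a)=\eta(a)+\eta(1-a),\qquad \omega(t)=t\log(e+1/t).
\]
The function $\omega$ is increasing and concave, with $\omega(0)=0$. The variable $G$ is standard normal, with distribution function $\Phi$. The variable $V$ is uniform on $[-\frac12,\frac12]$ and independent of everything else. The positive constants $C,c$ are absolute through Section \ref{duality} and may depend on the sources afterwards.

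\subsection{The entropy metric}

Let $\mathcal C(P,Q)$ be the polytope of couplings of $P=(p_i)$ and $Q=(q_j)$. Then
\begin{equation}\label{cost}
 \D(P,Q)=\min_{S\in\mathcal C(P,Q)}\sum_{i,j}s_{i,j}\log\frac{p_iq_j}{s_{i,j}^2}.
\end{equation}
We call each summand the \emph{cost} of the entry $s_{i,j}$. It is nonnegative, and subadditive as a function of that entry. We use three facts from \cite{kss}, where $\D$ is denoted $\D_1$: the minimum is attained at a vertex, $\D$ satisfies the triangle inequality, and $\D$ is continuous when the alphabets are fixed. The other metrics $\D_p$ of \cite{kss} are functions of $\D$, $H(P)$ and $H(Q)$.

Formula \eqref{cost} makes sense for any two lists $A,B$ of positive numbers with equal sums, and it is homogeneous of degree one. The cost of $S$ is still $2H(S)-H(A)-H(B)$, where $H$ is the sum of $\eta$ over the entries. We write $A+B$ for the concatenation of lists, and $kA$ for the concatenation of $k$ copies of $A$.

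\subsection{The information spectrum}

Let $Z_P=-\log P(X)$, where $X\sim P$. Its law is the \emph{information spectrum} of $P$, and it determines $P$ up to permutation. The Wasserstein distance between the laws of two real random variables is
\[
 W(Z,Z')=\sup_{\|f'\|_\infty\le1}\{\E f(Z)-\E f(Z')\},
\]
the supremum being over Lipschitz functions. It equals the $L^1$ distance between the distribution functions. It also equals $\E|Z-Z'|$ under the monotone coupling, which minimizes this expectation.

The first inequality below is the profile, or information spectrum, bound of \cite{ckq,sy}.

\begin{lemma}\label{spectrum}
Let $(Z,Z')$ be the monotone coupling of $Z_P$ and $Z_Q$. Let $L\ge0$ and $\theta=\mathbb P(|Z-Z'|\le L)$. Then
\[
 W(Z_P,Z_Q)\le\D(P,Q)\le W(Z_P,Z_Q)+8e^{-L}+2\theta\log(4/\theta).
\]
\end{lemma}
\begin{proof}
The lower bound follows from
\[
 \log\frac{pq}{s^2}=|\log p-\log q|+2\log\frac{\min\{p,q\}}{s}.
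\]
For the upper bound, partition $[0,1]$ into intervals of lengths $p_i$ in decreasing order, and do the same for $Q$. Let $s_{i,j}$ be the lengths of the intersections. This couples the spectra monotonically.

It remains to bound the sum of $s_{i,j}\log(\min\{p_i,q_j\}/s_{i,j})$ over the pairs with $0<s_{i,j}<\min\{p_i,q_j\}$. Each interval belongs to at most two such pairs, so the sum of $\max\{p_i,q_j\}$ over them is at most $4$. The pairs with $|\log p_i-\log q_j|>L$ therefore contribute at most $4e^{-L}$. By the log-sum inequality, the others contribute at most $\theta\log(4/\theta)$.
\end{proof}

\section{Duality for the entropy metric}\label{duality}

The metric $\D$ is defined by minimizing a concave functional, so the duality of optimal transport does not apply to it directly. We show that a dual formula nevertheless holds up to a controlled error.

\subsection{Test functions}

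\begin{definition}
Let $\F$ be the set of continuous functions $f:\R\to\R$ such that
\begin{equation}\label{test}
 \big|af(z-\log a)+(1-a)f(z-\log(1-a))-f(z)\big|\le h(a)
\end{equation}
for all $z\in\R$ and $0<a<1$. Put
\[
 \Delta^*(P,Q)=\sup_{f\in\F}\{\E f(Z_P)-\E f(Z_Q)\}.
\]
\end{definition}

If $\phi(x)=xf(-\log x)$, then $\E f(Z_P)=\sum_i\phi(p_i)$, and \eqref{test} becomes
\begin{equation}\label{split}
 |\phi(x)+\phi(y)-\phi(x+y)|\le\gamma(x,y):=\eta(x)+\eta(y)-\eta(x+y).
\end{equation}
Thus splitting a mass changes $\sum\phi$ by no more than it changes the entropy. By induction,
\begin{equation}\label{multisplit}
 \Big|\sum_i\phi(x_i)-\phi\Big(\sum_ix_i\Big)\Big|\le\sum_i\eta(x_i)-\eta\Big(\sum_ix_i\Big).
\end{equation}

The class $\F$ is convex and contains the $1$-Lipschitz functions. It is preserved by translations, by adding constants, and by averaging translates over a bounded interval. Similar quasi-additive functions, and their relation to Lipschitz functions of $\log x$, occur in the work of Kalton and Peck \cite{kp}.

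\begin{lemma}\label{regular}
For $f\in\F$, $z\in\R$, $t\ge0$ and every positive integer $k$,
\[
 |f(z+\log k)-f(z)|\le\log k,\qquad |f(z+t)-f(z)|\le C\omega(t).
\]
Consequently, $\bar f(z)=\E f(z+V\log2)$ is $1$-Lipschitz, and $|f-\bar f|\le C$.
\end{lemma}
\begin{proof}
The first inequality is \eqref{multisplit} with $k$ equal parts. For the second we may assume that $z=0$ and $f(0)=\phi(1)=0$. Write a dyadic rational $x\in(0,1]$ as a sum of distinct powers of two, $x_1>x_2>\cdots$. The first inequality gives $|\phi(x_i)|\le\eta(x_i)$. Also,
\[
 \sum_i\eta(x_i)-\eta(x)=\sum_ix_i\log\frac{x}{x_i}\le x_1\sum_{l\ge0}2^{-l}(l+1)\log2\le3x.
\]
Hence, by \eqref{multisplit},
\begin{equation}\label{small}
 |\phi(x)|\le\eta(x)+6x.
\end{equation}
By continuity this holds on $(0,1]$. It says that $|f(t)|\le t+6$, which suffices for $t\ge1$. For $t<1$, put $a=1-e^{-t}\le t$. Then
\[
 e^{-t}|f(t)|=|\phi(1-a)|\le|\phi(a)|+h(a)\le2\eta(a)+7a\le9\omega(t).
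\]
Finally, $\bar f'(z)=\big(f(z+\frac12\log2)-f(z-\frac12\log2)\big)/\log2$, so the last two assertions follow from the first two.
\end{proof}

\subsection{The duality theorem}

\begin{theorem}\label{dual}
Let $\tau$ be the largest mass occurring in $P$ or $Q$, and let $N=|P|+|Q|$. Then
\[
 0\le\D(P,Q)-\Delta^*(P,Q)\le C\tau^{1/3}\log^2N.
\]
\end{theorem}

The proof needs two lemmas. The first removes masses common to both marginals; compare the common deletion step in \cite{wang}. The second turns a coupling of many copies into a coupling of one copy. It groups nearly equal masses and rounds a vertex of a polytope, a method familiar from bin packing \cite{fl}. Related rounding techniques are used for couplings in \cite{compton,wang}.

\begin{lemma}\label{cancel}
If the lists $A$ and $B$ have equal sums, then $\D(A,B)\le\D(A+T,B+T)$ for every list $T$.
\end{lemma}
\begin{proof}
It suffices to treat $T=(t)$. Let $S$ couple the enlarged lists, and let $s$ be its entry in the added row and column. The other entries of that row form a vector $u$, and those of that column form a vector $v$. Both have sum $r=t-s$. Delete the row and the column and, if $r>0$, add $v_iu_j/r$ to each remaining entry. The result $S'$ couples $A$ and $B$. The added matrix has entropy $H(u)+H(v)-\eta(r)$, so the subadditivity of $\eta$ gives
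\[
 H(S')\le H(S)-\eta(s)-\eta(r)\le H(S)-\eta(t).
\]
Each marginal entropy has decreased by $\eta(t)$, so the cost has not increased.
\end{proof}

\begin{lemma}\label{divide}
For every positive integer $k$,
\[
 \D(P,Q)\le\frac1k\D(kP,kQ)+C\tau^{1/3}\log^2N.
\]
\end{lemma}
\begin{proof}
Put $\epsilon=\tau^{1/3}$, so that $1/N\le\epsilon\le1$. Take an optimal vertex of $\mathcal C(kP,kQ)$. Its nonzero entries are the edges of a forest whose nodes are the rows and columns. In the deletions below, the surviving nodes and edges keep their original masses and costs.

First delete the nodes of mass less than $\epsilon/N$. This removes edges of total mass at most $k\epsilon$. Next root each tree and process it from the leaves upwards. At a node $v$, let $M_v$ be the mass of the edges still connected to $v$ from below, and delete the edge above $v$ if its mass is less than $\epsilon M_v$. The detached components are disjoint, so this again removes mass at most $k\epsilon$. The edges from a node to its children have total mass at most $\tau$. Every remaining component therefore has edge mass at most $\tau(1+1/\epsilon)\le2\epsilon^2$.

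Classify the remaining rows by the value of $\lfloor-\epsilon^{-1}\log p_i\rfloor$, and classify the columns separately in the same way. There are $J\le C\epsilon^{-1}\log N$ classes. To each component $K$ attach the vector $v_K\in\R^{J+2}$ that lists its number of nodes in each class, its edge mass and its cost. The polytope
\[
 \Big\{(x_K):0\le x_K\le1,\ \sum_Kx_Kv_K=\frac1k\sum_Kv_K\Big\}
\]
is nonempty, and any of its vertices has at most $J+2$ fractional coordinates. Choose a vertex and keep the components with $x_K=1$. Their mass is at least $1-2\epsilon-2\epsilon^2(J+2)$, and their cost is at most $\D(kP,kQ)/k$.

In each class, the kept nodes can be assigned injectively to letters of $P$ or $Q$ of that class. Do so, and multiply all kept entries by $e^{-\epsilon}$. The resulting matrix has row sums at most $p_i$ and column sums at most $q_j$. Its cost, computed with the assigned letters, is at most $\D(kP,kQ)/k+4\epsilon$. Its missing mass is $\delta\le C\epsilon\log N$.

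Complete it to a coupling by adding any nonnegative matrix with the missing marginals. This adds at most $2\delta\log(N^2/\delta)$ to the cost. Since $\eta(\delta)\le\delta\log(1/\epsilon)+\epsilon$, the addition is at most $C\epsilon\log^2N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
Let $S$ be a coupling. Applying \eqref{multisplit} to its rows gives
\[
 \Big|\sum_{i,j}\phi(s_{i,j})-\sum_i\phi(p_i)\Big|\le H(S)-H(P),
\]
with $\phi(0)=0$. The same holds for its columns and $Q$. Hence $\Delta^*\le\D$.

For the other inequality, let $M$ run through large powers of two. Choose distributions $P_M\to P$ and $Q_M\to Q$ on the same alphabets, with masses in the grid $\Gamma_M=\{j/M:1\le j\le M^2\}$. Consider the linear program of maximizing $\sum_i\phi(P_M(i))-\sum_j\phi(Q_M(j))$ over functions on $\Gamma_M$ that satisfy \eqref{split} whenever $x,y,x+y\in\Gamma_M$. Write $[x]$ for the unit vector indexed by $x$. The dual program minimizes $\sum|t_{x,y}|\gamma(x,y)$ subject to
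\[
 \sum_i[P_M(i)]-\sum_j[Q_M(j)]=\sum_{x,y}t_{x,y}\big([x]+[y]-[x+y]\big).
\]
It is feasible, since every mass can be split into masses $1/M$. Its constraints have integer coefficients, so it has a rational optimal solution. Let $k$ be a common denominator of that solution, $v_M$ the optimal value, and $\phi_M$ an optimal solution of the first program.

For a suitable list $T$, one can pass from $kP_M+T$ to $kQ_M+T$ by performing $k|t_{x,y}|$ splittings or mergers of each pair $(x,y)$. It is enough that $T$ contain all the masses consumed by these operations. Each operation moves the list by at most $\gamma(x,y)$. The triangle inequality and Lemmas \ref{cancel} and \ref{divide} now give
\[
 \D(P_M,Q_M)\le v_M+C\tau_M^{1/3}\log^2N,\qquad\tau_M\to\tau.
\]

Subtract a multiple of $x$ from $\phi_M$ so that $\phi_M(1)=0$. The proof of \eqref{small} uses only grid points, so it applies to $\phi_M$. For $x,y,x+y\in\Gamma_M$ with $y\le1$ we obtain
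\[
 |\phi_M(x+y)-\phi_M(x)|\le\eta(y)+6y+\gamma(x,y).
\]
This is a common modulus of continuity on bounded sets. By a diagonal argument, a subsequence converges at all positive dyadic rationals. The limit extends to a continuous $\phi$ satisfying \eqref{split}, and $\phi_M(x_M)\to\phi(x)$ whenever $x_M\to x>0$. Along this subsequence, $\lim v_M\le\Delta^*(P,Q)$. The continuity of $\D$ completes the proof.
\end{proof}

The next corollary gives $\Delta^*$ an operational meaning. It also shows that $\Delta^*$ is close to the spectrum bound when the spectra are smooth. Let $U_k$ be uniform on $k$ letters, and put $\rho(P)=W(Z_P,Z_P+V\log2)$.

\begin{corollary}\label{smooth}
For all $P$ and $Q$, we have $\Delta^*(P,Q)=\lim_{k\to\infty}\D(P\times U_k,Q\times U_k)$ and
\[
 0\le\Delta^*(P,Q)-W(Z_P,Z_Q)\le C\omega(\rho(P))+C\omega(\rho(Q)).
\]
\end{corollary}
\begin{proof}
Multiplication by $U_k$ translates both spectra by $\log k$ and leaves $\Delta^*$ unchanged. The first claim thus follows from Theorem \ref{dual}. By Lemma \ref{regular} and Jensen's inequality,
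\begin{equation}\label{jensen}
 |\E f(Z)-\E f(Z')|\le C\omega(W(Z,Z'))\qquad(f\in\F).
\end{equation}
In particular, $|\E f(Z_P)-\E\bar f(Z_P)|\le C\omega(\rho(P))$. Since $\bar f$ is $1$-Lipschitz, the second claim follows.
\end{proof}

\section{Couplings of memoryless sources}\label{memoryless}

\subsection{The asymptotic formula}

Let $\kappa_j(P)$ be the $j$th cumulant of $Z_P$. Thus $\kappa_1(P)=H(P)$, and $\sigma_P^2=\kappa_2(P)$ vanishes only when $P$ is uniform. Put $b_P=\kappa_3(P)/(6\sigma_P^2)$, with $b_P=0$ in the uniform case. The Cornish--Fisher polynomial of $Z_{P^n}$ is
\[
 \zeta_{P,n}(g)=nH(P)+\sigma_P\sqrt n\,g+b_P(g^2-1).
\]

A nonuniform source is \emph{lattice}, with span $\ell_P>0$, if the differences of the values of $Z_P$ generate the group $\ell_P\mathbb Z$. Otherwise it is \emph{nonlattice}. In the lattice case, take any value $z_P$ of $Z_P$ and define
\[
 \Lambda_{P,n}=nz_P+\ell_P\mathbb Z,\qquad
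 w_{P,n}(z)=\ell_P\Big(\frac12-\Big\{\frac{z-nz_P}{\ell_P}\Big\}\Big),
\]
where the braces denote the fractional part. The set $\Lambda_{P,n}$ contains all values of $Z_{P^n}$. For nonlattice and for uniform sources, set $\ell_P=0$, $\Lambda_{P,n}=\R$ and $w_{P,n}=0$.

Let $\M[v]=\lim_{L\to\infty}\frac1{2L}\int_{-L}^Lv$ denote the mean value. Let $\F_0$ consist of those $f\in\F$ whose derivative is a trigonometric polynomial, with arbitrary real frequencies. For a difference $w$ of two sawtooth functions as above, define
\begin{equation}\label{psi}
 \Psi_w(t)=\sup_{f\in\F_0}\M[f'\cdot(t+w)],\qquad t\in\R.
\end{equation}
This function depends only on the two lattices.

\begin{theorem}\label{main}
Let $P$ and $Q$ be sources, not both uniform. Put $\delta_{n,m}=\zeta_{P,n}-\zeta_{Q,m}$ and $w_{n,m}=w_{Q,m}-w_{P,n}$. As $\min\{n,m\}\to\infty$,
\begin{equation}\label{formula}
 \D(P^n,Q^m)=\E\,\Psi_{w_{n,m}}\big(\delta_{n,m}(G)\big)+o(1).
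\end{equation}
If $\Lambda_{P,n}=\Lambda_{Q,m}$, the expectation equals $\E|\delta_{n,m}(G)|$. In particular, for nonlattice sources,
\[
 H_{\min}(P^n,Q^m)=\E\max\{\zeta_{P,n}(G),\zeta_{Q,m}(G)\}+o(1).
\]
\end{theorem}

We first collect the properties of $\Psi_w$ and the required form of the central limit theorem.

\begin{lemma}\label{psilemma}
Let $w$ come from two lattices $\Lambda,\Lambda'$ with fixed spans, and let $\ell$ be the larger span. A lattice of span zero means $\R$.
\begin{enumerate}
\item[(a)] $\Psi_w$ is a supremum of affine functions with slopes in $[-1,1]$, and $\Psi_0(t)=|t|$.
\item[(b)] $\Psi_w(t)-|t|$ is nonnegative, bounded, and tends to zero as $|t|\to\infty$, uniformly in the positions of the lattices.
\item[(c)] $\Psi_w(t)$ is continuous in these positions, uniformly in $t$.
\item[(d)] If the spans differ, then $\Psi_w(0)\ge\ell/(2\pi)$. If $\Lambda'=\Lambda+a$ and $\ell>0$, then $\Psi_w(0)\ge(\ell/\pi)|\sin(\pi a/\ell)|$.
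\end{enumerate}
\end{lemma}
\begin{proof}
Write $f\in\F_0$ as $f(z)=\theta z+g(z)$, where $g$ is a trigonometric polynomial. Lemma \ref{regular} forces $|\theta|\le1$. Integration by parts gives
\begin{equation}\label{means}
 \M[f'\cdot(t+w)]=\theta t+\M_\Lambda[g]-\M_{\Lambda'}[g],
\end{equation}
where $\M_\Lambda$ is the mean over $\Lambda$. Since $\pm z\in\F_0$, this proves (a) and the nonnegativity in (b). Translating a lattice by $a$ changes its term in \eqref{means} by at most $|a|+C\omega(|a|)$, which proves (c).

Let $x(z)$ be the point of $\Lambda$ nearest to $z+t$, and $y(z)$ the point of $\Lambda'$ nearest to $z$. Then $\M[x-y]=t$ and $|x-y-t|\le\ell$, and \eqref{means} equals $\M[f(x)-f(y)]$. Applying Lemma \ref{regular} with $k=\lfloor e^{|x-y|}\rfloor$ gives
\[
 |f(x)-f(y)|\le|x-y|+C\omega(1/k).
\]
We always have $\M|x-y|\le|t|+\ell$. When $|t|>\ell$, the sign of $x-y$ is constant and $\M|x-y|=|t|$. This proves (b).

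For (d), take $f'(z)=\cos(2\pi z/\ell+\alpha)$ and optimize over $\alpha$. This gives the modulus of the Fourier coefficient of $w$ at frequency $2\pi/\ell$, which has the stated value.
\end{proof}

\begin{lemma}\label{clt}
Let $P$ be nonuniform and $Y=nH(P)+\sigma_P\sqrt n\,G$. The following hold as $n\to\infty$, uniformly over $1$-Lipschitz $f$.
\begin{enumerate}
\item[(a)] Uniformly over polynomials $\beta$ of degree at most two with bounded coefficients,
\[
 \E f(Y+\beta(G))=\E f(Y)+\E[f'(Y)\beta(G)]+o(1).
\]
\item[(b)] $\E f(Z_{P^n})=\E f(\zeta_{P,n}(G))-\E[f'(Y)w_{P,n}(Y)]+o(1)$.
\item[(c)] If $\tilde Z$ is the nondecreasing function of $G$ with the law of $Z_{P^n}+\ell_PV$, then $\E|\tilde Z-\zeta_{P,n}(G)|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The increment equals $\int_0^1\E[\beta(G)f'(Y+t\beta(G))]\,dt$. On a bounded interval, the substitution $g\mapsto g+t\beta(g)/(\sigma_P\sqrt n)$ tends to the identity in $C^1$. It therefore changes the weight $\beta\Phi'$ by $o(1)$ in $L^1$. The complement of a large interval contributes uniformly little.

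(b) Put $u=(z-nH(P))/(\sigma_P\sqrt n)$. Esseen's expansions for nonlattice and lattice sums \cite[\S\S42--43]{gk} state that, uniformly in $z$,
\[
 \mathbb P(Z_{P^n}\le z)=\Phi(u)+\frac{\Phi'(u)}{\sigma_P\sqrt n}\big(w_{P,n}(z)-b_P(u^2-1)\big)+o(n^{-1/2}).
\]
The nonuniform Berry--Esseen inequality \cite[Ch.~V]{petrov} states that
\[
 |\mathbb P(Z_{P^n}\le z)-\Phi(u)|\le Cn^{-1/2}(1+|u|)^{-3}.
\]
By dominated convergence, the remainder in the expansion is $o(1)$ in $L^1(dz)$. Integrate it against $f'$ and apply (a).

(c) Apply (b) to the functions $f(\cdot+\ell_Pv)$ and average over $v\in[-\frac12,\frac12]$. By (a), the first term becomes $\E f(\zeta_{P,n}(G))+o(1)$. Bounded shifts change the law of $Y$ by $o(1)$ in total variation. The second expectation thus becomes $\E[f'(Y)w_{P,n}(Y-\ell_PV)]+o(1)$, which is $o(1)$ because $w_{P,n}$ has mean zero over a period. Hence $W(\tilde Z,\zeta_{P,n}(G))\to0$.

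Replacing $g^2$ by $\min\{g^2,\sqrt n\}$ makes $\zeta_{P,n}$ increasing for large $n$, and changes $\zeta_{P,n}(G)$ by $o(1)$ in $L^1$. The claim follows because the monotone coupling attains $W$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The last two assertions follow from \eqref{formula} and Lemma \ref{psilemma}(a). To prove \eqref{formula}, it suffices to show that every sequence of pairs with $\min\{n,m\}\to\infty$ has a subsequence along which it holds. The quadratic coefficient of $\delta_{n,m}$ is fixed. We may therefore assume that its coefficient vector either tends to infinity or converges.

\subsubsection{Separated spectra}

In the first case, $|\delta_{n,m}(G)|\to\infty$ in probability. By Lemma \ref{psilemma}(b), the right-hand side of \eqref{formula} is $\E|\delta_{n,m}(G)|+o(1)$.

Take $\tilde Z$ from Lemma \ref{clt}(c), or $\tilde Z=nH(P)$ if $P$ is uniform. Let $Z$ be the point of $\Lambda_{P,n}$ nearest to $\tilde Z$. Define $\tilde Z'$ and $Z'$ likewise for $Q^m$. Then $(Z,Z')$ is the monotone coupling of the two spectra. Up to $o(1)$ in $L^1$,
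\[
 Z-Z'=\delta_{n,m}(G)+R,\qquad R=(Z-\tilde Z)-(Z'-\tilde Z').
\]
Since $R$ is bounded, $|Z-Z'|\to\infty$ in probability. Lemma \ref{spectrum} gives
\[
 \D(P^n,Q^m)=\E|Z-Z'|+o(1)=\E|\delta_{n,m}(G)|+\E[R\sgn\delta_{n,m}(G)]+o(1).
\]
If $\ell_P=0$, then $Z=\tilde Z$. Otherwise $Z-\tilde Z$ has conditional mean zero on each event $\{Z=z\}$. These events are intervals of values of $G$, and their probabilities tend to zero uniformly. The sign of the quadratic $\delta_{n,m}$ is constant on all but at most two of them. The same applies to $Z'$, so $\E[R\sgn\delta_{n,m}(G)]\to0$. This proves \eqref{formula} in the first case.

\subsubsection{Overlapping spectra: reduction to test functions}

Now suppose that $\delta_{n,m}\to\delta$ coefficientwise. Then $\sigma_P\sqrt n-\sigma_Q\sqrt m$ is bounded. Hence both sources are nonuniform, and $m/n$ is bounded above and below. By Theorem \ref{dual}, we may replace $\D$ by $\Delta^*$.

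Pass to a subsequence on which the positions of the lattices converge, and let $w$ correspond to the limiting lattices. By Lemma \ref{psilemma}, it remains to prove
\begin{equation}\label{goal}
 \Delta^*(P^n,Q^m)\to\E\Psi_w(\delta(G)).
\end{equation}

Put $\mu=nH(P)$, $\varsigma=\sigma_P\sqrt n$ and $Y=\mu+\varsigma G$. Suppose that $v$ is a finite sum of products of a trigonometric polynomial and a bounded periodic function, and that $\E|\psi(G)|<\infty$. Then
\begin{equation}\label{equi}
 \E[\psi(G)v(Y)]\to\E[\psi(G)]\,\M[v].
\end{equation}
Indeed, the averages of $v$ over long intervals converge uniformly in their position, and $\psi\Phi'$ can be approximated in $L^1$ by step functions.

The law of $mH(Q)+\sigma_Q\sqrt m\,G$ differs from that of $Y$ by $o(1)$ in total variation. Also, $\E|w_{n,m}(Y)-w(Y)|\to0$, because $Y$ becomes uniform modulo each positive span. Lemma \ref{clt}(a),(b) therefore yields, uniformly over Lipschitz $f$,
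\begin{equation}\label{linear}
 \E f(Z_{P^n})-\E f(Z_{Q^m})=\E\big[f'(Y)\big(\delta(G)+w(Y)\big)\big]+o(\|f'\|_\infty).
\end{equation}
As functions of $Y$, the first summand $\delta(G)$ varies on the scale $\sqrt n$ and the second on a fixed scale. We separate the two scales as in the theory of homogenization.

\subsubsection{The upper bound in \eqref{goal}}

Averaging $f\in\F$ over a window of length $\epsilon$ changes it by at most $C\omega(\epsilon)$. The average lies in $\F$ and has derivative bounded by $C\omega(\epsilon)/\epsilon$. It is thus enough to bound \eqref{linear} for sequences $f_n\in\F$ with $|f_n'|\le B$, where $B$ is fixed.

For a bounded interval $I$, let $\E_I$ denote expectation conditional on $G\in I$. We claim that, for every $t\in\R$,
\begin{equation}\label{local}
 \limsup\E_I[f_n'(Y)(t+w(Y))]\le\Psi_w(t).
\end{equation}
The upper bound follows from this by partitioning a large interval into pieces on which $\delta$ is nearly constant.

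Fix $\epsilon>0$. Truncate the Fourier series of the two sawtooth functions to obtain a real trigonometric polynomial $v(z)=\sum_\lambda v_\lambda e^{i\lambda z}$ with
\[
 \M|t+w-v|\le\epsilon,\qquad\limsup\E_I|t+w(Y)-v(Y)|\le\epsilon.
\]
Choose a nonnegative trigonometric polynomial $K(z)=\sum_\lambda k_\lambda e^{i\lambda z}$ with $k_0=1$ and $\sum_\lambda|v_\lambda||1-k_{-\lambda}|\le\epsilon$. A Bochner--Fej\'er kernel will do: take a product of Fej\'er kernels of high order, one for each element of a basis of the group generated by the frequencies of $v$.

Pass to a subsequence that attains the limit superior in \eqref{local}, and on which
\[
 a_\lambda=\lim\E_I[f_n'(Y)e^{-i\lambda Y}]
\]
exists for all frequencies of $K$ and $v$. Define
\[
 u_n(z)=\frac{\E_I[K(-Y)f_n'(Y+z)]}{\E_I[K(-Y)]}.
\]
This is the derivative of an average of translates of $f_n$. Hence $|u_n|\le B$, and its primitives lie in $\F$. The denominator tends to $1$ by \eqref{equi}. For fixed $z$, the conditional laws of $Y$ and $Y+z$ differ by $o(1)$ in total variation. It follows that
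\[
 u_n(z)\to u(z)=\sum_\lambda k_\lambda a_\lambda e^{i\lambda z}.
\]
By bounded convergence, \eqref{test} passes to the primitives of $u$, which thus belong to $\F_0$. Moreover,
\[
 \lim\E_I[f_n'(Y)v(Y)]=\sum_\lambda v_\lambda a_{-\lambda},\qquad
 \M[uv]=\sum_\lambda v_\lambda k_{-\lambda}a_{-\lambda}.
\]
These numbers differ by at most $B\epsilon$. The left-hand side of \eqref{local} is therefore at most
\[
 \M[u\cdot(t+w)]+3B\epsilon\le\Psi_w(t)+3B\epsilon.
\]
Letting $\epsilon\to0$ proves the claim.

\subsubsection{The lower bound in \eqref{goal}}

Fix $\epsilon>0$. Take a fine partition of unity on a large interval, and a nearly optimal function in \eqref{psi} for each piece. By Lemma \ref{psilemma}(a),(b), this gives finitely many smooth compactly supported $\psi_j\ge0$ with $\sum_j\psi_j\le1$, and functions $f_j(z)=\theta_jz+g_j(z)$ in $\F_0$, such that
\begin{equation}\label{choice}
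 \sum_j\E\big[\psi_j(G)\big(\theta_j\delta(G)+\M[f_j'w]\big)\big]\ge\E\Psi_w(\delta(G))-\epsilon.
\end{equation}
Let $F_n$ be a primitive of $\sum_j\psi_j((z-\mu)/\varsigma)f_j'(z)$. We show that $F_n/(1+\epsilon)\in\F$ for large $n$.

There is a constant $B$, independent of $n$, such that
\[
 |F_n'|\le B,\qquad|F_n(z+t)-F_n(z)|\le t+B\quad(t\ge0).
\]
For the second bound, use $|\theta_j|\le1$ and integrate the terms containing $g_j'$ by parts.

By symmetry it suffices to check \eqref{test} for $a\le\frac12$. The two bounds show that its left-hand side, for $F_n$, is at most $h(a)+2Ba$. This is at most $(1+\epsilon)h(a)$ when $a\le a_0$, for some $a_0\in(0,\frac12)$ independent of $n$.

For $a_0\le a\le\frac12$, only the interval $[z,z-\log a_0]$ is involved. Freeze the coefficients $\psi_j$ at their values for the point $z$. This produces a member of $\F$, by convexity, whose derivative differs from $F_n'$ on that interval by $O(1/\varsigma)$, uniformly in $z$. The left-hand side of \eqref{test} is thus at most $h(a)+O(1/\varsigma)$, which is at most $(1+\epsilon)h(a)$ for large $n$.

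Now \eqref{linear}, \eqref{equi} and \eqref{choice} give
\[
 (1+\epsilon)\liminf\Delta^*(P^n,Q^m)\ge\E\Psi_w(\delta(G))-\epsilon.
\]
Letting $\epsilon\to0$ completes the proof of Theorem \ref{main}. \qed

\subsection{Consequences and generalizations}

\subsubsection{Sources of equal entropy}

\begin{corollary}\label{equal}
Let $P$ and $Q$ be sources with $H(P)=H(Q)$.
\begin{enumerate}
\item[(a)] If $\sigma_P\ne\sigma_Q$, then $\D(P^n,Q^n)=\sqrt{2n/\pi}\,|\sigma_P-\sigma_Q|+o(1)$.
\item[(b)] If $\sigma_P=\sigma_Q=\sigma>0$ and $\Lambda_{P,1}=\Lambda_{Q,1}$, then
\[
 \D(P^n,Q^n)\to\frac{2\,|\kappa_3(P)-\kappa_3(Q)|}{3\sqrt{2\pi e}\,\sigma^2}.
\]
\item[(c)] If $\sigma_P=\sigma_Q=\sigma>0$ and $\Lambda_{P,1}\ne\Lambda_{Q,1}$, then $\D(P^n,Q^n)$ is bounded, and its limit superior strictly exceeds the value in (b).
\end{enumerate}
For arbitrary sources, $\D(P^n,Q^n)\to0$ if and only if $\Lambda_{P,1}=\Lambda_{Q,1}$ and $\kappa_j(P)=\kappa_j(Q)$ for $j=1,2,3$.
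\end{corollary}
\begin{proof}
In (a), the distance is $\E|\delta_{n,n}(G)|+o(1)$ by Lemma \ref{psilemma}(b). There is no constant term, because $\E[(G^2-1)\sgn G]=0$. In (b) and (c), $\delta_{n,n}(g)=(b_P-b_Q)(g^2-1)$. Part (b) follows from $\E|G^2-1|=4/\sqrt{2\pi e}$.

In (c), either the spans differ, or $n(z_P-z_Q)$ does not tend to zero modulo their common value. By Lemma \ref{psilemma}(d), $\Psi_{w_{n,n}}(0)\ge c$ along a subsequence. There $\Psi_{w_{n,n}}(t)\ge\max\{|t|,c-|t|\}$. Since $|\delta_{n,n}(G)|<c/4$ with a fixed positive probability, the strict inequality follows. Boundedness follows from Lemma \ref{psilemma}(b).

For the last assertion, note also that $\D(P^n,Q^n)\ge n|H(P)-H(Q)|$, and that uniform sources of equal entropy coincide.
\end{proof}

Allowing different block lengths gives the following classification.

\begin{corollary}
Let $P$ and $Q$ be nonuniform sources. There is a sequence of pairs $n,m\to\infty$ with $\D(P^n,Q^m)\to0$ if and only if
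\[
 \ell_P=\ell_Q,\qquad
 \frac{\kappa_2(P)}{H(P)}=\frac{\kappa_2(Q)}{H(Q)},\qquad
 \frac{\kappa_3(P)}{H(P)}=\frac{\kappa_3(Q)}{H(Q)}.
\]
\end{corollary}
\begin{proof}
If the distance tends to zero, so do $\E|\delta_{n,m}(G)|$ and $\Psi_{w_{n,m}}(0)$. All coefficients of $\delta_{n,m}$ then tend to zero, which gives the last two equalities. Lemma \ref{psilemma}(d) gives the first.

Conversely, let $m(n)=\lfloor nH(P)/H(Q)\rfloor$. Choose a subsequence on which $nH(P)-m(n)H(Q)$ converges and, in the lattice case, $nz_P-m(n)z_Q$ converges modulo the span. Differences of widely separated terms give pairs $n,m\to\infty$ for which both quantities tend to zero. The hypotheses then imply $\delta_{n,m}\to0$. Theorem \ref{main} and Lemma \ref{psilemma}(c) finish the proof.
\end{proof}

\subsubsection{Several marginals}

\begin{theorem}
For fixed nonlattice sources $P_1,\ldots,P_r$, the minimum entropy of a joint distribution with marginals $P_1^n,\ldots,P_r^n$ is
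\[
 \E\max_i\zeta_{P_i,n}(G)+o(1).
\]
\end{theorem}
\begin{proof}
Realize each $Z_{P_i^n}$ as a nondecreasing function $Z_i$ of $G$, and put $Z^*=\max_iZ_i$. By Lemma \ref{clt}(c), $\E Z^*=\E\max_i\zeta_{P_i,n}(G)+o(1)$. The spectrum of any coupling stochastically dominates every $Z_i$, and hence also $Z^*$. Its entropy is therefore at least $\E Z^*$; this is the bound of \cite{ckq,sy}.

For large $n$, the variable $Z^*+V\log2$ takes values in $[cn,Cn]$. Round it to a multiple of $1/n$. For each rounded value $z$, of probability $\pi_z$, create $\lfloor\pi_ze^z\rfloor$ letters of mass $e^{-z}$. Put any remaining mass, which is at most $Cn^2e^{-cn}$, on one more letter. The resulting distribution $R$ has exponentially small masses and $\log|R|=O(n)$. Moreover, $W(Z_R,Z^*+V\log2)\to0$, so $H(R)=\E Z^*+o(1)$.

Lemma \ref{clt}(a),(b) shows that $\rho(P_i^n)\to0$. By \eqref{jensen}, uniformly in $f\in\F$,
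\[
 \E f(Z_R)-\E f(Z_i)=\E\bar f(Z^*)-\E\bar f(Z_i)+o(1)\le\E(Z^*-Z_i)+o(1).
\]
Theorem \ref{dual} gives $\D(R,P_i^n)\le H(R)-H(P_i^n)+o(1)$. Equivalently, $T\sim R$ and $X_i\sim P_i^n$ can be coupled with $H(X_i|T)=o(1)$. Make the $X_i$ conditionally independent given $T$. Then
\[
 H(X_1,\ldots,X_r)\le H(T)+\sum_iH(X_i|T)=\E Z^*+o(1).\qedhere
\]
\end{proof}

\section{Rates of decay}\label{rates}

Suppose that the sources $P$ and $Q$ are not permutations of each other. Their spectra are distinct and bounded, so there is a least $k\ge1$ with $\kappa_k(P)\ne\kappa_k(Q)$. We call it the \emph{index} of the pair. Index $1$ gives a distance of order $n$, and index $2$ a distance of order $\sqrt n$. We now treat higher indices.

\subsection{The exact rate}

Let $\varphi_P(t)=\E e^{it(Z_P-H(P))}$, and let $\mathrm{He}_j$ be the monic Hermite polynomials orthogonal for the law of $G$.

\begin{theorem}\label{rate}
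Let $(P,Q)$ have index $k\ge3$, so that $\sigma_P=\sigma_Q=\sigma>0$. Then
\[
 \liminf_{n\to\infty}n^{(k-3)/2}\,\D(P^n,Q^n)\ge
 A:=\frac{|\kappa_k(P)-\kappa_k(Q)|}{k!\,\sigma^{k-1}}\,\E|\mathrm{He}_{k-1}(G)|.
\]
Moreover, $\D(P^n,Q^n)\sim An^{(3-k)/2}$ under either of the following conditions.
\begin{enumerate}
\item[(i)] The sources are lattice and $\Lambda_{P,1}=\Lambda_{Q,1}$.
\item[(ii)] For some $\beta>0$ with $(k-3)\beta<1$, both $|\varphi_P(t)|$ and $|\varphi_Q(t)|$ are at most $1-|t|^{-2\beta}$ for all large $|t|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z,Z'$ be $Z_{P^n},Z_{Q^n}$ minus their common mean. Choose $t_0>0$ so that $|\varphi_P(x)|,|\varphi_Q(x)|\le e^{-cx^2}$ for $|x|\le t_0$. Let $\xi$ be an independent variable whose characteristic function $\chi$ is smooth and supported in $[-1,1]$. A normalized convolution square of an even bump function is such a $\chi$.

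We use two smoothing scales. The first is $T=t_0$. Under (ii) we also use $T=n^\alpha$, where $(k-3)/2<\alpha<1/(2\beta)$. Let $D_n$ be the difference of the distribution functions of $Z+\xi/T$ and $Z'+\xi/T$. We claim that, for either scale,
\begin{equation}\label{norms}
 \|D_n\|_1\sim An^{(3-k)/2},\qquad\|D_n'\|_1=O(n^{(2-k)/2}).
\end{equation}

Put $E_n(u)=n^{(k-2)/2}D_n(\sigma\sqrt n\,u)$ and $x=t/(\sigma\sqrt n)$. The Fourier transform of $E_n$ is
\[
 \hat E_n(t)=\frac{i\,n^{(k-2)/2}}{t}\,\chi(x/T)\big(\varphi_P(x)-\varphi_Q(x)\big)\sum_{j=0}^{n-1}\varphi_P(x)^j\varphi_Q(x)^{n-1-j}.
\]
The difference $\varphi_P(x)-\varphi_Q(x)$ is $(ix)^k$ times an entire function whose value at zero is $(\kappa_k(P)-\kappa_k(Q))/k!$. Hence $\hat E_n$ converges pointwise, together with its derivative, to
\[
 \hat E(t)=-\frac{\kappa_k(P)-\kappa_k(Q)}{k!\,\sigma^k}\,(it)^{k-1}e^{-t^2/2}.
\]
Here $(it)^{k-1}e^{-t^2/2}$ is the transform of $\mathrm{He}_{k-1}\Phi'$.

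Since $|\varphi_P'(x)|,|\varphi_Q'(x)|\le C|x|$, both $|\hat E_n|$ and $|\hat E_n'|$ are at most $C(1+|t|)^ke^{-ct^2}$ when $|x|\le t_0$. For the second scale there is also the range $t_0\le|x|\le T$. Condition (ii) excludes lattice sources, so $|\varphi_P|,|\varphi_Q|\le1-cT^{-2\beta}$ there. As $2\alpha\beta<1$, this range contributes less than any power of $1/n$. Thus $\hat E_n\to\hat E$ and $t\hat E_n\to t\hat E$ in $L^2$, together with their derivatives. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
 \|v\|_1\le C(\|\hat v\|_2+\|(\hat v)'\|_2).
\]
So $E_n\to E$ and $E_n'\to E'$ in $L^1$, and rescaling proves \eqref{norms}.

Adding the same independent noise does not increase $W$. With $T=t_0$, Lemma \ref{spectrum} therefore gives $\D(P^n,Q^n)\ge\|D_n\|_1$, which is the lower bound.

For the upper bound, the error in Theorem \ref{dual} is exponentially small. It suffices to estimate $\E f(Z)-\E f(Z')$ uniformly in $f\in\F$.

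Under (ii), take $T=n^\alpha$. By \eqref{jensen}, adding $\xi/T$ changes each expectation by $O(n^{-\alpha}\log n)=o(n^{(3-k)/2})$. By Lemma \ref{regular},
\[
 \Big|\int f\,dD_n\Big|\le\Big|\int\bar f\,dD_n\Big|+\|f-\bar f\|_\infty\|D_n'\|_1\le\|D_n\|_1+C\|D_n'\|_1.
\]
The result follows from \eqref{norms}.

Under (i), take $T=t_0$, and let $\nu_n$ be the difference of the laws of $Z$ and $Z'$. The function $z\mapsto\E\bar f(z+\xi/t_0)$ is within a constant of $f$, so
\[
 |\E f(Z)-\E f(Z')|\le\|D_n\|_1+C\sum_z|\nu_n(z)|.
\]
The measure $\nu_n$ lives on one translate of $\ell\mathbb Z$, where $\ell$ is the common span. Both characteristic functions have modulus at most $1-c$ for $t_0\le|x|\le\pi/\ell$. Parseval's identity on $[-\pi/\ell,\pi/\ell]$ and the preceding bounds near zero give
\[
 \sum_z(1+z^2/n)\,\nu_n(z)^2=O(n^{2-k-1/2}).
\]
The sum of $(1+z^2/n)^{-1}$ over that translate is $O(\sqrt n)$. Hence $\sum_z|\nu_n(z)|=O(n^{(2-k)/2})$ by the Cauchy--Schwarz inequality, and \eqref{norms} again gives the result.
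\end{proof}

\begin{example}\label{parity}
Let $P$ have one mass $2^{-3}$, twenty-four masses $2^{-5}$ and sixteen masses $2^{-7}$. Let $Q$ have eight masses $2^{-4}$ and thirty-two masses $2^{-6}$. Dyadic pairs with matching moments of this kind were used by Harvey and Peres \cite{hp} in the study of finitary codes. In bits, the first four cumulants are $(5,1,0,1)$ and $(5,1,0,-2)$, and both spans are $2$.

For even $n$ the lattices coincide. Theorem \ref{rate}(i), applied to $P^2$ and $Q^2$, gives
\[
 \D(P^n,Q^n)\sim\frac{1+4e^{-3/2}}{4\sqrt{2\pi n}}\ \text{bits}.
\]
For odd $n$, the function $w=w_{n,n}$ alternates between $\log2$ and $-\log2$ on intervals of length $\log2$. Lemma \ref{regular} gives $\Psi_w(0)\le\log2$, and taking for $f'$ the Fej\'er means of $\sgn w$ gives equality. Along odd $n$, the distance therefore tends to exactly one bit.
\end{example}

\subsection{Dependence on the alphabet size}

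Call a source on $d\ge3$ letters \emph{Diophantine} if, for every $\beta>1/(d-2)$, it satisfies $|\varphi_P(t)|\le1-|t|^{-2\beta}$ for all large $|t|$.

\begin{proposition}\label{alphabet}
\leavevmode
\begin{enumerate}
\item[(a)] The index satisfies $k\le\min\{|P|,|Q|\}$, with strict inequality if $|P|=|Q|$.
\item[(b)] Lebesgue almost every source on $d\ge3$ letters is Diophantine. Every pair of Diophantine sources of index $k\ge3$ satisfies condition (ii) of Theorem \ref{rate}.
\item[(c)] For $d\ge3$ and $1\le k\le d-1$, there is a pair of Diophantine sources on $d$ letters with index $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Assume that $|P|\le|Q|$, and put
\[
 N(z)=\#\{i:-\log p_i\le z\}-\#\{j:-\log q_j\le z\}.
\]
For every polynomial $v$ of degree less than $k$,
\[
 0=\E v(Z_P)-\E v(Z_Q)=\int v(z)e^{-z}\,dN(z)=\int N(z)\big(v(z)-v'(z)\big)e^{-z}\,dz.
\]
Every polynomial of degree less than $k$ has the form $v-v'$. Since $N\not\equiv0$, it must change sign at least $k$ times; otherwise such a polynomial could match its sign everywhere.

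Choose $k+1$ points at which the signs of $N$ alternate. Each positive value is preceded by an upward crossing from $0$ to $1$. Each negative value, except possibly the last, is followed by an upward crossing from $-1$ to $0$. The exception does not arise if $|P|=|Q|$, since $N$ then ends at zero. These crossings are distinct, and the total increase of $N$ is at most $|P|$. This proves (a).

(b) Put $z_i=-\log p_i$, and let $\|x\|$ be the distance from $x$ to the nearest integer. Then
\[
 1-|\varphi_P(t)|^2=\sum_{i,j}p_ip_j\big(1-\cos t(z_i-z_j)\big)\ge c\max_i\|t(z_i-z_1)/2\pi\|^2.
\]
The differences $z_i-z_1$, $i\ge2$, are smooth coordinates on the open simplex. Put $\alpha_i=(z_i-z_1)/(z_2-z_1)$ for $i\ge3$. By the Borel--Cantelli lemma, almost every $P$ has the following property: for every $\beta'>1/(d-2)$, we have $\max_i\|M\alpha_i\|\ge|M|^{-\beta'}$ for all integers $M$ of large modulus.

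Take $M$ nearest to $x=t(z_2-z_1)/2\pi$. Since $\|M\alpha_i\|\le\|x\alpha_i\|+|\alpha_i|\,\|x\|$, we obtain $1-|\varphi_P(t)|\ge c|t|^{-2\beta'}$ for large $|t|$. Thus $P$ is Diophantine. For a pair of Diophantine sources, (a) gives $k-3<\min\{|P|,|Q|\}-2$, so a suitable $\beta$ exists.

(c) Let $m_j=\sum_ip_i(-\log p_i)^j$. Then $\partial m_j/\partial p_i=z_i^j-jz_i^{j-1}$, so the Jacobian of $(m_0,\ldots,m_{d-1})$ is a Vandermonde determinant. Near a distribution with distinct masses, $m_1,\ldots,m_{d-1}$ are therefore smooth coordinates on the simplex. By (b) and Fubini's theorem, we can fix $m_1,\ldots,m_{k-1}$ so that almost every point of the resulting nonempty slice is Diophantine. Choose two such points with different values of $m_k$.
\end{proof}

\begin{corollary}
Let $d\ge2$. If the sources $P$ and $Q$ have at most $d$ letters each and are not permutations of each other, then
\[
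 \liminf_{n\to\infty}n^{(d-4)/2}\,\D(P^n,Q^n)>0.
\]
For every $d\ge2$, some such pair has distance of order exactly $n^{(4-d)/2}$. In particular, there is such a pair with $\D(P^n,Q^n)\to0$ if and only if $d\ge5$.
\end{corollary}
\begin{proof}
By Proposition \ref{alphabet}(a), the index is at most $d-1$. The lower bound follows from the entropy difference when $k=1$, from Corollary \ref{equal}(a) when $k=2$, and from Theorem \ref{rate} when $k\ge3$. For $d=2$, every such pair attains it. For $d\ge3$, take a Diophantine pair of index $d-1$.
\end{proof}

\begin{remark}
Yu and Tan conjectured that, when $H(P)=H(Q)$, the sources $P^n$ and $Q^n$ have couplings under which one is guessed from the other with vanishing error only if $P$ and $Q$ are permutations of each other \cite[Conj.~III.1]{yt}. The optimal guessing error is at most the conditional entropy, so the pairs above with $d\ge5$ are counterexamples. For the guessing error alone, failure of the conjecture can also be inferred from the second-order results of Kumagai and Hayashi \cite{kh}, which involve only two cumulants. Corollary \ref{equal} shows that vanishing conditional entropies require, in addition, equal third cumulants and equal lattices.
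\end{remark}

\section{Conclusions}

For two memoryless sources that are not both uniform, the minimum entropy of a coupling is determined up to $o(1)$ by three cumulants and the supporting lattice of each source. Higher cumulants give the exact rate of decay of the entropy distance for sources with a common lattice and for Diophantine sources. Both results come from a dual description of the metric by functions that change under splitting by no more than the entropy does.

Three questions remain open. We have no closed form for $\Psi_w$ when the lattices differ, apart from special cases such as Example \ref{parity}. For nonlattice pairs of index $k\ge4$ that fail condition (ii) of Theorem \ref{rate}, we have proved convergence to zero and a lower bound, but not the exact rate. Finally, the formula for more than two marginals has been proved only for nonlattice sources.

\end{document}
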